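# Power Aware File Downloading with Single-Mode Users: A Congestion Pricing Approach to Backlog Within O(M) of Optimal on M Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an access point that serves $N$ users, at most $M$ at a time, under an average power budget. A user requests a file only when it has none in progress. File sizes and idle times are memoryless with arbitrary known means, each user has one transmission mode, and service is preemptive. The cost is the average weighted backlog, which also measures lost throughput. A polynomial-time policy is constructed that meets the power budget and costs at most $CM$ times the optimum over all policies, where $C$ is a large absolute constant. For any fixed number of servers this is a constant-factor approximation, uniformly over the number of users, the load and the time scales. The proof also gives a formula for the optimal cost up to a factor $O(M)$. In contrast, the best fixed priority rule can be worse than optimal by an arbitrarily large factor, even with one server and no power constraint.

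## I. Introduction

An access point sends files to $N$ users over slots $t\in\{0,1,2,\ldots\}$. Write $F_n(t)=1$ if user $n$ has an unfinished file and $F_n(t)=0$ if it is idle. All users start idle. An idle user becomes active on the next slot with probability $\lambda_n>0$. On each slot the access point serves at most $M$ active users. Serving user $n$ takes power $p_n\ge0$ and completes its file with probability $\phi_n>0$, after which the user is idle. Time average power must not exceed $\beta>0$.

This is the restless bandit of Wei and Neely [1] with one transmission mode per user, which is the case used in their simulations. Without the power constraint it is the slotted *machine repairman problem* with heterogeneous machines [2].

Given weights $h_n>0$, the cost of a policy is its average weighted backlog:
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^N h_n\mathbb E[F_n(t)].$$
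Let $J^*$ be the infimum over all causal, possibly randomized, policies that meet the power constraint in expectation.

A user that is active a fraction $f_n$ of the time completes $\lambda_n(1-f_n)$ files per slot. Suppose its files have mean size $\overline B_n$, its throughput has weight $c_n$, and $h_n=c_n\overline B_n\lambda_n$. Then the expected weighted throughput is $\sum_n h_n-J$. Thus minimizing $J$ is the problem of [1], but approximating $J$ is a different task. Unless the system is overloaded, a policy can carry almost all of the optimal throughput while keeping users waiting far longer than necessary.

This paper develops a congestion pricing policy with the following properties:

- It needs one convex program offline and one scalar price on each slot.
- It meets the power constraint with probability 1.
- Its cost is at most $3.4\times10^5\,M\,J^*$ on every instance (Theorem 3).
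- No fixed priority rule has a comparable guarantee, even if the ranking is optimized for the instance (Theorem 4).

The constant is far too large to be of numerical use. The content of the bound is that it does not depend on $N$ or on any rate, weight or power. Removing the factor $M$ and allowing several modes per user are not achieved here.

Wei and Neely [1] show that their Lyapunov indexing heuristic meets the power constraint. They prove it optimal for unweighted throughput when $\phi_n=1-\lambda_n$ and power is unconstrained, and otherwise support it by simulation. Other exact results for finite-source queues likewise need special objectives or parameters [3], [4]. Munagala and Shi [5] give a 1.51-approximation for one preemptive repairman, and Guha, Munagala and Shi [6] give a 2-approximation without preemption. These are the closest worst-case results, but they approximate the reward $\sum_n h_n-J$ and do not bound $J/J^*$. Guarantees derived from Whittle's relaxation [7], including recent ones for heterogeneous arms [8], do not bound it either, because the relaxation ignores queueing below capacity. I know of no earlier efficient policy whose ratio $J/J^*$ is bounded independently of $N$ and the rates, even for $M=1$.

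The form of the policy has precedents. Plambeck, Kumar and Harrison [9] identify the rejection penalty per unit of work as the right admission index in heavy traffic. Atar and Shifrin [10] combine it with the $c\mu$ index and a workload threshold. Their results are asymptotic, for a fixed set of classes. The analysis below also uses drift-plus-penalty bounds [11], fluid costs as Lyapunov functions [12], and lower bounds from workload drift [13]. The new ingredients are a Lyapunov function whose second-order terms are controlled at all time scales at once, and a lower bound that matches those terms.

## II. Open queue scenario

The downloading problem will be reduced to an open queue with $N$ job classes, which starts empty. Let $X_n(t)$ be the number of class $n$ jobs. Slot $t$ consists of four steps:

1. The holding cost $\sum_n h_nX_n(t)$ is paid.
2. At most $M$ jobs are served, of which $S_n(t)$ have class $n$. Each of these uses power $p_n$ and leaves independently with probability $\phi_n$.
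3. Class $n$ receives $A_n(t)$ new jobs. The $A_n(t)$ are independent Bernoulli variables with means $\lambda_n\in(0,1/2]$.
4. The controller may drop any jobs, paying $d_n>0$ for each job of class $n$.

The cost is the limsup of the expected time average of holding and dropping costs. Define
$$m_n=1/\phi_n,\qquad \rho_n=\lambda_nm_n,\qquad \kappa_n=h_n/m_n,\qquad w_n=d_n/m_n .$$
A class $n$ job is counted as $m_n$ units of *work*. Serving any job for one slot removes one unit of work in expectation. The numbers $\kappa_n$ and $w_n$ are the holding and dropping costs per unit of work.

### A. Congestion pricing algorithm

For a thinning vector $s\in[0,1]^N$ put $\sigma_n=s_n\rho_n$. Call $s$ *admissible* if $\sum_n\sigma_n<M$ and $\sum_np_n\sigma_n\le\beta$. Fix an admissible $s$. For a *level* $y\ge0$ and a price $\theta\ge0$, define the spare capacity
$$\delta_\theta(y)=M-\sum_{n:\ \kappa_n>y,\ w_n>\theta}\sigma_n ,\qquad \delta(y)=\delta_0(y).$$
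It is positive, and it is nondecreasing and right-continuous in both arguments.

A *profile* is a real linear combination of the functions $e_n(y)=m_n\mathbf 1\{y<\kappa_n\}$. Integrals are over $y\in[0,\infty)$ unless limits are shown. The workload profile on slot $t$ is $W_t=\sum_nX_n(t)e_n$. It is nonnegative and nonincreasing, and $\int W_t$ is the holding cost.

For $W\ge0$ define the *congestion price*
$$\theta(W)=\min\Big\{\theta\ge0:\ \int \frac{W}{\delta_\theta}\le\theta\Big\}.$$
Since the integral is nonincreasing in $\theta$,
$$\theta<\theta(W)\iff \int W/\delta_\theta>\theta. \tag{1}$$
It follows that $\theta(W)$ is monotone and subadditive in $W$, and nondecreasing in each $s_n$. Let $\Theta_n=\theta(e_n)$ be the price caused by a single job. Note that $\Theta_n\ge h_n/M$. Define
$$\Gamma(s)=\sum_n\rho_n\big[(1-s_n)w_n+s_n\Theta_n\big],\qquad \Gamma^*=\inf_{s\text{ admissible}}\Gamma(s).$$

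**Algorithm 1.** On each slot $t$:

- Serve the $M$ jobs with the largest $\kappa_n$, or all jobs if there are fewer than $M$.
- If $w_n>4\theta(W_t)$, admit a class $n$ arrival with probability $s_n$.
- Drop all other arrivals, and never drop an admitted job.

### B. Average power constraints via thinning

**Lemma 1.** Algorithm 1 meets the power constraint with probability 1 and in expectation. Further, $\sum_{t<T}\mathbb E[S_n(t)]\le\sigma_nT$ for all $n$ and $T$.

*Proof:* Attach to each pair $(n,t)$ an independent admission coin of mean $s_n$ and an independent geometric service requirement of mean $m_n$. Class $n$ service before slot $T$ is at most the sum over $t<T$ of the product of these two variables and $A_n(t)$. The products are i.i.d. with mean $\sigma_n$. The claims follow by taking expectations and by the law of large numbers. ∎

### C. The Lyapunov function

A *decomposition* of a profile $W$ is a list of profiles $u=(u_0,\ldots,u_N)$ with sum $W$. For $n\ge1$, the profile $u_n$ must vanish outside $[0,\kappa_n)$, and must vanish everywhere if $\sigma_n=0$. With $\|\cdot\|$ the supremum norm, define
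$$C(u)=\int\frac{u_0^2}{2\delta}+\sum_{n:\sigma_n>0}\Big(w_n\|u_n\|+\int\frac{u_n^2}{2\sigma_n}\Big),\qquad L(W)=\min_uC(u).$$
Intuitively, $u_0$ is cleared by spare capacity and $u_n$ is cleared by turning away class $n$. The function $L$ is convex, and scaling a decomposition gives
$$a^2L(W)\le L(aW)\le aL(W)\qquad(0\le a\le1). \tag{2}$$

**Lemma 2.** Let $W$ be a nonnegative, nonincreasing profile. Then $L$ has a nonnegative, nonincreasing subgradient $g$ at $W$, vanishing wherever $W$ does, with the following properties. Put $v=\int g$ and $\psi_n=\int_0^{\kappa_n}g$. There are numbers $\tau_n\ge0$, with $\tau_n=0$ when $\psi_n\le w_n$, such that
$$\int_0^{\kappa_n}(g-\tau_n)^+=\min[\psi_n,w_n]. \tag{3}$$
The optimal decomposition is
$$u_0=\delta g,\qquad u_n=\sigma_n\min[g,\tau_n]\,\mathbf 1\{y<\kappa_n\}, \tag{4}$$
and
$$\int W=Mv-\sum_n\sigma_n\min[\psi_n,w_n]. \tag{5}$$

*Proof:* The minimization is a finite-dimensional convex program with linear constraints. Let the profile $g$ be a Lagrange multiplier for the constraint $\sum_k u_k=W$. It is a subgradient of $L$, and each optimal $u_k$ minimizes its own term of $C$ minus $\int gu_k$. This gives $u_0=\delta g$.

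Subject to $\|u_n\|\le\sigma_n\tau$, the best $u_n$ is $\sigma_n$ times $g$ clipped to $[-\tau,\tau]$. With the charge $w_n\sigma_n\tau$ included, the resulting value has derivative
$$\sigma_n\Big(w_n-\int_0^{\kappa_n}(|g|-\tau)^+\Big)$$
in $\tau$. No component has sign opposite to $g$, and $\delta>0$, so $g$ has the sign of $W$. Minimizing over $\tau\ge0$ now gives (3) and (4). When $\sigma_n=0$, define $\tau_n$ by the same rule.

Summing (4) gives
$$W(y)=Mg(y)-\sum_{n:\kappa_n>y}\sigma_n(g(y)-\tau_n)^+ .$$
The right side is strictly increasing in the value $g(y)$. For a fixed value it is nondecreasing in $y$. Since $W$ is nonincreasing, so is $g$. Integrating and using (3) gives (5). ∎

The next lemma shows that the congestion price tracks this subgradient.

**Lemma 3.** In the setting of Lemma 2:

(a) $\theta(W)\le v$.

(b) $\int_a^\infty g\le4\,\theta(W\mathbf 1_{[a,\infty)})$ for every $a\ge0$. In particular, $v\le4\theta(W)$.

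(c) $\tfrac12m_n\Theta_n\le L(e_n)\le\tfrac32m_n\Theta_n$ for every $n$.

*Proof:* (a) If $\tau_n>0$ then $w_n<v$. Hence (4) gives $W\le\delta_vg$, and so $\int W/\delta_v\le v$.

(b) Suppose $b=\int_a^\infty g$ is positive, and choose $y_0$ with $\int_a^{y_0}g=b/2$. If $\kappa_n>y_0$ and $\tau_n<g(y_0)/2$, then (3) gives
$$w_n\ge\int_a^{y_0}(g-\tau_n)>b/4.$$
Thus every class with $\kappa_n>y_0$ and $w_n\le b/4$ has $\tau_n\ge g(y_0)/2$. By (4), $W\ge\delta_{b/4}\,g/2$ on $[y_0,\infty)$. Therefore $\int_a^\infty W/\delta_\theta\ge b/4$ for all $\theta<b/4$, and (1) gives the claim.

(c) Take $W=e_n$. The subgradient inequality and (2) give
$$\epsilon\int ge_n\le L((1+\epsilon)e_n)-L(e_n)\le(2\epsilon+\epsilon^2)L(e_n).$$
Letting $\epsilon\to0$ and using (a) gives $2L(e_n)\ge m_nv\ge m_n\Theta_n$.

For the upper bound let $\theta=\Theta_n$ and $z=e_n/\delta_\theta$. Take $u_0=\delta z$. Take $u_k=\sigma_kz\mathbf 1\{y<\kappa_k\}$ if $w_k\le\theta$, and $u_k=0$ otherwise. These sum to $\delta_\theta z=e_n$. The quadratic terms of $C(u)$ total
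$$\tfrac12m_n\int e_n/\delta_\theta\le\tfrac12m_n\theta.$$
The remaining terms total at most $\theta m_n\sum_{k:w_k\le\theta}\sigma_k/\delta_\theta(0)$. This is at most $\theta m_n$ because $\sum_k\sigma_k<M$. ∎

### D. Key feature of the Lyapunov function

The error of the linear approximation to $L$ has a bound that does not depend on the current state.

**Lemma 4.** In the setting of Lemma 2, let $u'$ be any decomposition of any profile $\Delta$. Then
$$L(W+\Delta)\le L(W)+\int g\Delta+C(u')+\sum_{n\ge1}w_n\|u'_n\|.$$

*Proof:* Let $u$ be given by (4). Expanding the squares and using the triangle inequality gives
$$C(u+u')\le C(u)+C(u')+\int gu_0'+\sum_{n\ge1}\int\min[g,\tau_n]\,u_n'.$$
Write $\min[g,\tau_n]=g-(g-\tau_n)^+$ and apply (3). ∎

### E. Performance theorem

**Theorem 1.** For every admissible $s$, Algorithm 1 has cost at most $65M\,\Gamma(s)$ in the open queue.

*Proof:* Fix a slot and condition on its state and on the jobs served. Omit $t$, and apply Lemma 2 to the current profile $W$. Define
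$$\mathcal R=\{n:w_n\le4\theta(W)\},\qquad G=Mv-\sum_{n\notin\mathcal R}\sigma_n\psi_n .$$

For $n\notin\mathcal R$, Lemma 3(b) gives $w_n>v\ge\psi_n$. Hence $\int W\le G$ by (5). For $n\in\mathcal R$, Lemma 3(a) gives $w_n\le4v$. Hence
$$\sum_{n\in\mathcal R}\sigma_nw_n\le4v\Big(M-\sum_{n\notin\mathcal R}\sigma_n\Big)\le4G.$$
The expected cost of the slot is therefore at most
$$\sum_n\rho_n(1-s_n)w_n+5G. \tag{6}$$

The change in the profile is $\Delta=\sum_j\pm\xi_je_{n(j)}$. There is one term for each possible admission and one for each job in service. The $\xi_j$ are independent Bernoulli variables. Their means $a_j$ satisfy $\sum_ja_j\le\sum_n\sigma_n+M\le2M$.

Let $u^{(n)}$ be the optimal decomposition of $e_n$, and apply Lemma 4 with $u'=\sum_j\pm\xi_ju^{(n(j))}$. For real numbers $x_j$, the triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\Big|\sum_j\xi_jx_j\Big|\le\sum_ja_j|x_j|,\qquad \mathbb E\Big(\sum_j\xi_jx_j\Big)^2\le(1+2M)\sum_ja_jx_j^2 .$$
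The first bound also holds for profiles in the supremum norm. By Lemma 3(c), the last two terms in Lemma 4 thus have total expectation at most
$$3M\sum_ja_jL(e_{n(j)})\le\tfrac92M\sum_n(\sigma_n+S_n)\Theta_n. \tag{7}$$

It remains to bound the linear term, whose expectation is $\sum_{n\notin\mathcal R}\sigma_n\psi_n-\sum_nS_n\psi_n$. Let $a\ge0$ be the least level such that fewer than $M$ jobs have $\kappa_n>a$. For each $y<a$, exactly $M$ served jobs have $\kappa_n>y$. Hence $\sum_nS_n\psi_n\ge M\int_0^ag$.

All jobs with $\kappa_n>a$ are served, so $W\mathbf 1_{[a,\infty)}\le\sum_nS_ne_n$. Lemma 3(b) and subadditivity of the price give $\int_a^\infty g\le4\sum_nS_n\Theta_n$. Thus
$$\mathbb E\int g\Delta\le-G+4M\sum_nS_n\Theta_n. \tag{8}$$

Combining (6)–(8) gives the drift-plus-penalty bound
$$\mathbb E\big[\text{slot cost}+5L(W+\Delta)-5L(W)\big]\le\sum_n\rho_n(1-s_n)w_n+M\sum_n\big(\tfrac{45}2\sigma_n+\tfrac{85}2S_n\big)\Theta_n.$$
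Take expectations and sum over $t<T$. The result follows from $L(W_0)=0$, $L\ge0$ and Lemma 1. ∎

## III. A lower bound for all policies

**Theorem 2.** Every causal policy for the open queue that meets the power constraint in expectation has cost at least $\Gamma^*/321$.

The proof builds a thinning vector from the drop rates of the given policy. Jobs that are small compared with the average backlog are handled by a drift argument. Large jobs are harder, because one dropped job can relieve bursts on many time scales at once. The main step limits how often each drop can be counted.

### A. Preliminaries on time averages

Fix a policy with finite cost $J$. Each $X_n$ grows by at most one per slot, so $\sum_{t\le T}\mathbb E[X_n(t)]\ge\frac12\mathbb E[X_n(T)]^2$. Hence $\mathbb E[X_n(T)]=o(T)$.

Write $\langle Y\rangle$ for the limit of $\frac1T\sum_{t<T}\mathbb E[Y(t)]$ along a subsequence of $T$. Only finitely many averages are used, so a common subsequence exists. By the preceding estimate, shifting these averages by a fixed number of slots does not change them.

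Let $x_n=\langle X_n\rangle$, and let $\lambda_nr_n$ be the average number of class $n$ drops per slot. Then
$$J_h=\sum_nh_nx_n,\qquad J_d=\sum_n\rho_nw_nr_n,\qquad J_h+J_d\le J.$$
Flow balance gives $\langle S_n\rangle=\rho_n(1-r_n)$. Therefore
$$\sum_n\rho_n(1-r_n)\le M,\qquad\sum_np_n\rho_n(1-r_n)\le\beta,\qquad x_n\ge\rho_n(1-r_n). \tag{9}$$

Set $K=256$ and $s_n=(1-(K+1)r_n)^+$, and define $\delta_\theta$ from this vector. Let $\mathcal A(y)=\{n:s_n>0,\ \kappa_n>y\}$. By (9), $x_n\ge\rho_n/2$ for $n\in\mathcal A(0)$. Define
$$\rho(y)=\sum_{n\in\mathcal A(y)}\rho_n,\qquad r(y)=\sum_{n\in\mathcal A(y)}\rho_nr_n,\qquad q(y)=\sum_{n\in\mathcal A(y)}m_nx_n .$$
Then $\int q\le J_h$ and $\rho(y)\le2q(y)$. Since $M-\rho(y)+r(y)\ge0$ by (9),
$$\delta(y)=M-\rho(y)+(K+1)r(y)\ \ge\ (M-\rho(y))^++Kr(y). \tag{10}$$

### B. A bound at each level

**Lemma 5.** For every $y\ge0$,
$$\sum_{n\in\mathcal A(y)}\rho_n\min[m_n,Kq(y)]\le16\,q(y)\delta(y).$$

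*Proof:* Assume $\mathcal A(y)$ is nonempty, omit $y$, and put $b=Kq>0$. Let $\Phi$ be the convex function on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi'(z)=\min[z,b]$. Let $Z(t)=\sum_{n\in\mathcal A}m_nX_n(t)$. Split the change of $\Phi(Z)$ over one slot into three parts.

First remove the completed work and add the constant $\rho$, obtaining $Y_0$. By convexity, the expected change is at least
$$(\rho-M)\mathbb E[\Phi'(Z)]\ge-(M-\rho)^+\mathbb E[Z].$$

Next add the centered arrivals $m_n(A_n(t)-\lambda_n)$ one class at a time. The value $Y$ before the step for class $n$ is nonnegative and independent of $A_n(t)$. Also $\langle Y\rangle=\langle Y_0\rangle\le q+\rho\le3q$. By Markov's inequality, the event $Y\le b/2$ has time average probability at least $1/2$.

The linear part of the change in $\Phi$ at this step has mean zero, and the remainder is nonnegative. If $Y\le b/2$ and $A_n(t)=1$, the step has length at least $m_n/2$. The remainder is then at least
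$$\int_0^{m_n/2}\min[z,b/2]\,dz\ge\tfrac18m_n\min[m_n,b].$$
So the step for class $n$ contributes at least $\frac1{16}\rho_n\min[m_n,b]$ on average.

Finally remove the dropped work. This lowers $\Phi$ by at most $br$ on average.

The total average change is zero because $\mathbb E[\Phi(Z(T))]=o(T)$. By (10),
$$\tfrac1{16}\sum_{n\in\mathcal A}\rho_n\min[m_n,b]\le(M-\rho)^+q+Kqr\le q\delta. \qquad ∎$$

The lemma gives $\delta(0)>0$ when $\mathcal A(0)$ is nonempty, and otherwise $\delta(0)=M$. Together with (9), this shows that $s$ is admissible.

For $n\in\mathcal A(0)$ let $\theta_n$ be the integer power of two with
$$\theta_n<\min[w_n,\Theta_n]\le2\theta_n.$$
By (1), $\int_0^{\kappa_n}m_n/\delta_{\theta_n}>\theta_n$. Define
$$I_n=\{y\in[0,\kappa_n):\ m_n>Kq(y),\ \delta_{\theta_n}(y)\le1\}.$$
Since $q$ and $\delta_{\theta_n}$ are monotone right-continuous step functions, $I_n$ is empty or is an interval containing its left endpoint. Call class $n$ *heavy* if $\int_{I_n}m_n/\delta_{\theta_n}\ge\theta_n/2$, and *light* otherwise.

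For a light class, the levels outside $I_n$ supply at least $\theta_n/2$ of the integral. Hence
$$\frac{\theta_n}2\le\int_0^{\kappa_n}\frac{m_n}{\delta}\mathbf 1\{m_n\le Kq\}+m_n\kappa_n .$$
Multiply by $\rho_n$ and sum. By Lemma 5, the first terms total at most $16J_h$. The second terms total at most $2J_h$, because $m_n\kappa_n=h_n$ and $\rho_n\le2x_n$. Thus
$$\sum_{n\text{ light}}\rho_n\theta_n\le36J_h. \tag{11}$$

### C. Isolating the heavy arrivals

**Lemma 6.** The sum $\Lambda=\sum_{n\text{ heavy}}\rho_n\theta_n$ satisfies $\Lambda\le16J_h+32J_d$.

*Proof:* For each heavy class let $B_n$ be the initial subinterval of $I_n$ on which $m_n/\delta_{\theta_n}$ integrates to exactly $\theta_n/2$. Let $y_n$ be its left endpoint. For $y\in B_n$ define the window lengths
$$\ell_n(y)=\lceil m_n/\delta_{\theta_n}(y)\rceil,\qquad\ell_n=\ell_n(y_n)\ge\ell_n(y).$$
The number being rounded is at least 1. Therefore
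$$\ell_n(y)\le\frac{2m_n}{\delta(y)},\qquad\frac{\theta_n}2\le\int_{B_n}\ell_n(y)\,dy\le\theta_n. \tag{12}$$

By Lemma 5, the classes in $\mathcal A(y)$ with $m_n>Kq(y)$ have total load at most $\delta(y)/16$. So for every $y$,
$$\sum_{n:\,y\in B_n}\lambda_n\ell_n(y)\le1/8. \tag{13}$$
In particular, $\lambda_n\ell_n\le1/8$ for each heavy class.

For each price $\theta$, list the heavy classes with $\theta_n=\theta$ in increasing order of $y_n$. Cut the list into consecutive *groups*, closing a group as soon as its sum of $\lambda_n\ell_n$ reaches $1/8$. Every group has sum at most $1/4$.

For a heavy class $n$ and $y\in B_n$, define two events:

- $E_n(t)$ is the event that $A_n(t)=1$, and that $A_k(t')=0$ for all other pairs $(k,t')$ with $k$ in the group of $n$ and $t-\ell_k<t'\le t$.
- $E_n(t,y)$ is the event that $E_n(t)$ holds, and that $A_k(t')=0$ for all pairs $(k,t')\neq(n,t)$ with $y\in B_k$ and $t-\ell_k(y)<t'\le t$.

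Both events depend only on arrivals up to slot $t$. Independence, the union bound and (13) give
$$\Pr[E_n(t,y)]\ge\lambda_n(1-\tfrac14-\tfrac18)\ge\lambda_n/2.$$

The definitions give two disjointness properties. Within one group, the windows $\{t,\ldots,t+\ell_n-1\}$ of the events $E_n(t)$ that occur are disjoint. At one level $y$, the windows $\{t+1,\ldots,t+\ell_n(y)\}$ of the events $E_n(t,y)$ that occur are disjoint.

Let $D_n(t)$ be the work dropped on slots $t,\ldots,t+\ell_n-1$ from classes $k\in\mathcal A(y_n)$ with $w_k>\theta_n$. Put $\overline D_n=\langle D_n(t)\mathbf 1_{E_n(t)}\rangle$.

*Step 1: An isolated arrival causes backlog or expensive drops.* Fix $n$ and $y\in B_n$. Let $Z(t)$ be the work in classes $k\in\mathcal A(y)$ with $w_k>\theta_n$. These classes include $n$.

On each slot, the arriving work minus the completed work of these classes has conditional mean at least $-\delta_{\theta_n}(y)$ given the past. This uses $\rho_k\ge\sigma_k$. Hence for $0\le j<\ell_n(y)$,
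$$\mathbb E\big[Z(t+1+j)\mathbf 1_{E_n(t,y)}\big]\ge\big(m_n-j\delta_{\theta_n}(y)\big)\Pr[E_n(t,y)]-\mathbb E\big[D_n(t)\mathbf 1_{E_n(t)}\big].$$
The factor $m_n-j\delta_{\theta_n}(y)$ has average at least $m_n/2$ over these values of $j$.

Sum over $j$ and over the classes with $y\in B_n$, and then average over $t$. Disjointness at level $y$ gives
$$q(y)\ge\sum_{n:\,y\in B_n}\ell_n(y)\big(\rho_n/4-\overline D_n\big).$$
Integrating over $y$ and using (12) gives
$$J_h\ge\Lambda/8-\sum_{n\text{ heavy}}\theta_n\overline D_n. \tag{14}$$

*Step 2: Each drop is counted a limited number of times.* Consider a dropped job of class $k\in\mathcal A(0)$. By disjointness within groups, each group counts it at most once in the last sum of (14). A group can count it only if the group has price $\theta<w_k$ and contains a class with $y_n<\kappa_k$.

Among such groups of a given price, all but the last have sum at least $1/8$ and contain only classes with $y_n<\kappa_k$. The number of these groups is therefore at most
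$$1+8\sum_{n\text{ heavy}:\ \theta_n=\theta,\ y_n<\kappa_k}\lambda_n\ell_n .$$
The powers of two below $w_k$ sum to at most $2w_k$. Class $k$ work is dropped at rate $\rho_kr_k$. Thus
$$\sum_{n\text{ heavy}}\theta_n\overline D_n\le2J_d+8\sum_{n\text{ heavy}}\theta_n\lambda_n\ell_n\,r(y_n)\le2J_d+\Lambda/16.$$
The last step uses $\ell_nr(y_n)\le2m_n/K$, which follows from (10) and (12). Substituting into (14) proves the lemma. ∎

### D. Proof of Theorem 2

By (11) and Lemma 6,
$$\sum_{n\in\mathcal A(0)}\rho_n\min[w_n,\Theta_n]\le104J_h+64J_d .$$
Also $\sum_n\rho_n(1-s_n)w_n\le257J_d$.

Obtain $s'$ from $s$ by setting to zero each coordinate with $\Theta_n>w_n$. This preserves admissibility and increases no price. Therefore
$$\Gamma(s')\le104J_h+321J_d\le321J. \qquad ∎$$

## IV. Multi-user file downloading

### A. Congestion pricing with a virtual queue

The thinning vector can be chosen without knowing an optimal policy.

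**Lemma 7.** For rational data, an admissible $s$ with $\Gamma(s)\le8\Gamma^*$ can be computed in time polynomial in the input length.

*Proof:* See the Appendix. ∎

Now return to the downloading system. Put $H=\sum_{n:\lambda_n>1/2}h_n$. Form an open queue with one class for each user having $\lambda_n\le1/2$. The class has the same $\lambda_n,\phi_n,p_n,h_n$ as the user, and its dropping cost is $d_n=h_n/\lambda_n$. Below, $\Gamma^*$ refers to this queue and is zero if the queue has no classes.

**Algorithm 2.** Never serve users with $\lambda_n>1/2$. Compute $s$ by Lemma 7 and run Algorithm 1 on a virtual queue, coupled to the other users as follows:

- If user $n$ is idle on slot $t$, let $A_n(t)$ indicate that it becomes active. If it is active, draw $A_n(t)$ from an independent coin of mean $\lambda_n$.
- If the job from the most recent class $n$ arrival is served virtually and user $n$ is active, transmit to user $n$. The virtual job leaves exactly when the real file completes.
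- Decide all other virtual completions by independent coins.

No real file is discarded. A virtual drop only postpones service of that user.

### B. Theoretical performance analysis

**Theorem 3.** Consider the downloading system of Section I, with one transmission mode per user. Its optimal cost satisfies
$$\frac{H+\Gamma^*}{645}\le J^*\le H+65M\,\Gamma^*.$$
For rational data, Algorithm 2 takes polynomial time offline and $O(N^2)$ arithmetic operations to make each slot's decisions. It meets the power constraint with probability 1, and its cost is at most $3.4\times10^5\,M\,J^*$.

*Proof:* The virtual queue has the law of the open queue under Algorithm 1. Real transmissions are a subset of virtual services. Hence the server constraint holds, and Lemma 1 gives the power constraint. The price is found by evaluating its defining integral at $0$ and at the values $w_n$, since the integral is constant in $\theta$ between these values.

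Suppose $\lambda_n\le1/2$ and $F_n(t)=1$. Then the most recent class $n$ arrival was either dropped or is still in the virtual queue. Indeed, suppose it completed on an earlier slot. On that slot the user was either already idle or finished its file. It cannot have become active again without another arrival.

A dropped arrival remains the most recent one for an expected $1/\lambda_n$ slots. These slots cost at most $h_n/\lambda_n=d_n$ in expectation. So the real cost is at most $H$ plus the virtual cost. By Theorem 1, this is at most $H+65M\Gamma(s)$ for any admissible $s$. This proves the upper bound on $J^*$. It also shows that Algorithm 2 costs at most $H+520M\Gamma^*$.

Conversely, take any feasible downloading policy with cost $J$. We have $\mathbb E[F_n(t+1)]\ge\lambda_n(1-\mathbb E[F_n(t)])$. So a user with $\lambda_n>1/2$ is active at least a third of the time, and $H\le3J$.

The open queue can imitate this policy, simulating the omitted users internally. It drops the class $n$ arrival on slot $t$ exactly when $F_n(t)=1$. Then $X_n(t)=F_n(t)$, and the expected dropping cost $d_n\lambda_n\mathbb E[F_n(t)]$ equals the expected holding cost. The imitation meets the power constraint and costs at most $2J$. Theorem 2 gives $\Gamma^*\le642J$.

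Thus $H+\Gamma^*\le645J^*$. The final claim follows from $520\cdot645<3.4\times10^5$. ∎

## V. Fixed priority rules in a special case

Take $M=1$ and no power constraint. A *fixed priority rule* ranks the users once and always serves the highest ranked active user. With fixed tie-breaking, this class contains the Lyapunov indexing algorithm of [1], Whittle's index policy and the $c\mu$ rule.

**Theorem 4.** For every $R>0$ there is an instance with $M=1$ and no power constraint on which every fixed priority rule has cost at least $RJ^*$.

*Proof:* Let $1/\epsilon$ be an even integer that is at least 10. Use three types of users, with $\lambda_n=\rho_n\phi_n$:

| Type | Total load | $\rho_n$ | $h_n$ | $w_n=h_n/\rho_n$ | $\phi_n$ |
|---|---|---|---|---|---|
| A | $1/2$ | $\epsilon^4$ | $\epsilon^4$ | $1$ | $1$ |
| B | $1/2-2\epsilon^2$ | $\epsilon^6$ | $\epsilon^4$ | $\epsilon^{-2}$ | $\epsilon^4/2$ |
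| C (one user) | $\epsilon^2$ | $\epsilon^2$ | $1$ | $\epsilon^{-2}$ | $\phi_C$ |

The value $\phi_C\le\lambda_B/2$ is chosen below.

Take $s_n=1$ for all $n$. Then $\delta\ge\epsilon^2$, so $\Theta_n\le\epsilon^2$ for types A and B. Also $\delta_2\ge1/2$, so $\Theta_C\le2$. Hence $\Gamma^*\le3\epsilon^2$, and Theorem 3 gives $J^*\le195\epsilon^2$. It suffices to show that every ranking costs at least $\epsilon/10$.

Fix a ranking. The all-idle state is reachable from every state, so the chain has a unique stationary law. Let $f_n$ be the stationary probability that user $n$ is active. By flow balance, it is served with probability $\rho_n(1-f_n)$.

The following observation is used twice. Let $U$ be a set of users ranked above $n$, all with $\phi_k\le\lambda_n/2$. Let $b$ be the probability that $U$ has an active user. Then
$$f_n\ge b/2. \tag{15}$$
To see this, let $E$ be the event that $U$ has an active user and $n$ is idle. The chain leaves $E$ at rate at least $\lambda_n\Pr[E]$. It enters $E$ only when $U$ ceases to be all idle. By flow balance, that happens at rate at most $b\lambda_n/2$. Thus $\Pr[E]\le b/2$, which gives (15).

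There are three cases.

1. *The type B users below C have load at least $\epsilon$.* Since $f_C\ge\rho_C(1-f_C)$, we have $f_C\ge\epsilon^2/2$. By (15), each of these type B users has $f_n\ge\epsilon^2/4$. Together they cost at least $\epsilon/4$.

2. *Case 1 fails, and the type A users below C have load at least $\epsilon$.* Let $U$ be the set of type B users above C. Its load is at least $1/4$. Hence $b\ge\sum_{k\in U}\rho_k(1-f_k)\ge(1-b)/4$, and so $b\ge1/5$. By (15), the type A users below C cost at least $\epsilon/10$.

3. *Both cases fail.* The set $U$ of users above C then has load at least $1-3\epsilon$. We may assume the cost is at most $\epsilon$. Since $\rho_n\le h_n$, the probability $\pi$ that $U$ is all idle satisfies
$$\pi=1-\sum_{n\in U}\rho_n(1-f_n)\le4\epsilon.$$

To finish Case 3, note that the joint state $x(t)$ of $U$ is a Markov chain whose law does not depend on $\phi_C$. Let $\chi$ solve its Poisson equation
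$$\chi(x)-\mathbb E[\chi(x(t+1))\mid x(t)=x]=\mathbf 1\{x=0\}-\pi.$$
Multiply by $F_C(t)$ and use stationarity to get
$$\Pr[F_C=1,\ x=0]-\pi f_C=\mathbb E\big[(F_C(t+1)-F_C(t))\chi(x(t+1))\big]\le2\phi_C\|\chi\|.$$
There are finitely many rankings, so $\phi_C$ can be chosen to make the right side at most $\epsilon^2/2$ for all of them. The probability on the left is the probability that C is served, which is $\epsilon^2(1-f_C)$. Thus $\epsilon^2(1-f_C)\le4\epsilon f_C+\epsilon^2/2$, and so $f_C\ge\epsilon/10$. ∎

## VI. Conclusions

For memoryless users with one transmission mode, weighted backlog can be kept within a factor $O(M)$ of optimal under an exact power budget, with no restriction on load or heterogeneity. Static thinning and one congestion price suffice, whereas fixed priorities do not. Theorems 1 and 2 and Lemma 7 give the same order of guarantee for joint admission control and scheduling in the open queue of Section II.

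The constant in the lower bound does not depend on $M$. The factor $M$ enters only through simultaneous events in (7) and partly used capacity in (8). Whether another policy removes this factor remains open, as does the extension to several transmission modes per user.

## Appendix: Proof of Lemma 7

Write $L_s$ to show the dependence of $L$ on $s$, and define
$$\widetilde\Gamma(s)=\sum_n\rho_n(1-s_n)w_n+\sum_n\lambda_nL_s(s_ne_n).$$
By (2) and Lemma 3(c), $\widetilde\Gamma\le\frac32\Gamma$.

Given an admissible $s$, form $s'$ by setting to zero every coordinate below $1/2$. This increases no price. For such a coordinate, $\rho_nw_n\le2\rho_n(1-s_n)w_n$. For any other coordinate, Lemma 3(c) and (2) give
$$\rho_ns_n\Theta_n\le2\lambda_ns_nL_s(e_n)\le4\lambda_nL_s(s_ne_n).$$
Thus $\Gamma(s')\le4\widetilde\Gamma(s)$. It suffices to find an admissible $s$ with $\widetilde\Gamma(s)\le2\Gamma^*$.

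Let $\gamma_0=\rho_1\min[w_1,h_1/M]$, so that $\gamma_0\le\Gamma^*$. Let $\eta=\gamma_0/(6\sum_n\rho_nw_n)$, and define the full-dimensional polytope
$$P=\Big\{s\in[0,1]^N:\ \sum_n\sigma_n\le(1-\eta)M,\ \sum_np_n\sigma_n\le\beta\Big\}.$$
Multiplying an admissible vector by $1-\eta$ moves it into $P$ and raises $\Gamma$ by at most $\gamma_0/6$. Hence $\inf_P\widetilde\Gamma\le\frac74\Gamma^*$.

Lagrange duality gives
$$L_s(s_ne_n)=\max_g\Big[s_n\int ge_n-\frac12\int\delta g^2-\sum_k\sigma_kQ_k(g)\Big].$$
Here $Q_k(g)$ is the maximum of $\int gu-w_k\|u\|-\frac12\int u^2$ over profiles $u$ that vanish outside $[0,\kappa_k)$. It lies between $0$ and $\frac12\int g^2$.

The bracket is affine in $s$, so $\widetilde\Gamma$ is convex. On $P$, (4) shows that the maximizer satisfies $\|g\|\le m_n/(\eta M)$. Hence $\widetilde\Gamma$ has a Lipschitz constant of polynomial bit length. At a rational point, its value and a subgradient are obtained by solving $N$ convex quadratic programs, which takes polynomial time [14]. The ellipsoid method [15] therefore finds, in polynomial time, a point of $P$ within $\gamma_0/4$ of the minimum. At that point $\widetilde\Gamma\le2\Gamma^*$. ∎
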